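# OVERFITTING OF ESTIMATED DISTANCE DISTRIBUTIONS UNDER A GENERAL NORM

Claude

*Autonomous unpublished manuscript*

Survey observations can be screened by comparing their distance from an estimated center with the sample distribution of such distances. Since one sample supplies both the center and the distribution, a ball around the center might hold a much larger share of the sample than of the population. We ask whether this can happen when neither the population nor the norm on $\mathbb R^p$ is restricted. The designs considered include Poisson and stratified simple random sampling with bounded relative weights and expected sample size $n$. If the center is the sample mean and the radius is fixed in advance, the expected absolute difference between the two shares is $O(\sqrt{p\log(ep)/n})$. This order is optimal up to the logarithmic factor, and it holds even though balls may have infinite Vapnik–Chervonenkis dimension. Both restrictions matter once $p\ge3$. For a suitable population and norm, a ball of fixed radius around the generalized median contains, with high probability, nearly the whole sample and almost nothing else. For a generic norm and suitable populations, the mean-based outlier rule, whose radius depends on the sample, flags almost every nonsampled unit. Uniformity in the radius is recovered by rounding the mean, or under simple random sampling from any fixed i.i.d. superpopulation.

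*AMS subject classifications:* Primary 62D05, 62G30; secondary 60E15, 52A21.

*Keywords and phrases:* generalized median, outlier detection, convex set, Rademacher sum, distribution-free bound.

**1. Introduction.** Wang and Opsomer (n.d.) propose a simple way to find suspicious records in a multivariate survey. One chooses a norm, estimates the center of a subpopulation by the mean or by a generalized median, and estimates the distribution of the distances from that center. A new record is flagged if its distance falls in the upper tail. The norm is left to the user, so that it can be adapted to the survey.

Once the sample has been drawn, new records are compared with the estimated center. The number flagged therefore depends on whether the sampled units, which determined that center, lie closer to it than the other units do. In this article, we ask how large this effect can be for an arbitrary norm and an arbitrary finite population.

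Two kinds of argument are available for such questions. The first assumes that the distance distribution has a smooth limit, as in Randles (1982) and Wang and Opsomer (n.d., 2011). The second bounds the error over all balls at once; see Han and Wellner (2021) for uniform limit theorems under complex designs. It gives a bound valid for all populations when balls have finite Vapnik–Chervonenkis (VC) dimension. This holds for Euclidean balls (Dudley 1979) and for every norm in the plane, and the proof of Lemma A.2 in Wang and Opsomer (n.d.) uses the property for translates of a general ball. However, Naszódi and Taschuk (2010), who proved the planar result, found a convex body in $\mathbb R^3$ whose translates have infinite VC dimension. Bhusal et al. (2026) extend this example to norms and obtain error bounds under assumptions on the distribution. Ivanov et al. (2026) obtain dimension-free bounds for $L_p$ balls by allowing a margin around the boundary. These results concern all possible centers, and they leave open what happens at the centers that a statistician uses.

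We find that the mean and the median behave differently. At a fixed radius, the mean satisfies a root-$n$ bound for every norm and population, with no moment, continuity or margin condition (Theorem 1). The median can fail completely in dimension three (Theorem 2). The outlier rule can fail there even with the mean, and the norms for which it does so are generic (Theorem 3). Both counterexamples use populations with many nearly equal distances. They limit what can be guaranteed without assumptions, and they do not contradict the limit theorems cited above.

The proof of Theorem 1 has three ingredients. First, we standardize the summands of the mean by an M-estimator of scatter, as in Kent and Tyler (1991); Forster (2002) uses a related transformation. Second, we bound the probability that a Rademacher sum lies near the boundary of a convex set. Fox et al. (2023) and Grebennikov and Kwan (2025) bound the probability of lying exactly in a set in convex position, in fixed dimension. We need neighborhoods and explicit dependence on the dimension, and obtain both from the monotonicity of subgradients. Third, we round the sum at successive resolutions and bound the information revealed at each. This step follows Russo and Zou (2016), Asadi et al. (2018) and Steinke and Zakynthinou (2020). Their bounds cannot be applied to the mean itself, because its exact value may identify the whole sample.

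Section 2 gives the notation and Section 3 the design assumption. Section 4 contains the design-based results, and Appendix A treats a superpopulation model. The longer proofs are in Appendix B.

**2. Distance Distributions and Their Errors.** The population $U=\{1,\dots,N\}$ carries fixed vectors $y_i\in\mathbb R^p$. A design is described by a random vector $w$ of nonnegative weights with $Ew_i=1$, and the sample is $\mathcal S=\{i:w_i>0\}$. Usually $w_i=\mathrm I(i\in\mathcal S)/\pi_i$, where $\pi_i$ is the inclusion probability. Let $\hat N=\sum_U w_i$ and $\bar w_i=w_i/\hat N$. For a norm $\|\cdot\|$, a center $\gamma$ and a radius $d\ge 0$, define

$$D_d(\gamma)=\frac1N\sum_U \mathrm I(\|y_i-\gamma\|\le d),\qquad \hat D_d(\gamma)=\sum_U\bar w_i\,\mathrm I(\|y_i-\gamma\|\le d).$$

The estimated center $\hat\gamma$ is either the mean $\hat\mu=\sum_U\bar w_iy_i$ or a generalized median $\hat q$, that is, a minimizer of $\sum_U\bar w_i\|y_i-q\|$ over $q\in\mathbb R^p$. If the sample is empty, we set $\bar w$ and all estimated centers to zero. The quantity of interest is

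$$\Delta_d(\hat\gamma)=\hat D_d(\hat\gamma)-D_d(\hat\gamma).$$

Both terms use the estimated center. No assumption-free comparison with $D_d$ at the population center is possible, since $D_d(\gamma)$ may have large jumps in $\gamma$.

The outlyingness of a point $y$ is $\hat\Omega(y)=\hat D_{\|y-\hat\gamma\|}(\hat\gamma)$, and $y$ is flagged at level $\alpha$ if $\hat\Omega(y)>1-\alpha$. The flagged fraction of the population and the weighted flagged fraction of the sample differ by at most $\sup_d|\Delta_d(\hat\gamma)|$.

We write $|\cdot|$ for the Euclidean norm and $W_A=\sum_{i\in A}\bar w_i$ for $A\subset U$. The letter $C$ denotes an absolute constant that may change from line to line. The variables $\varepsilon_1,\varepsilon_2,\dots$ are independent and uniform on $\{-1,1\}$.

**3. Assumptions.** The design-based results use one assumption. It states that two independent samples differ by about $n$ independent exchanges, none of which carries much weight.

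ASSUMPTION 3.1. *The vector $w$ takes finitely many values. There are numbers $1\le n\le N$ and $K_0$ such that, for an independent copy $\tilde w$ of $w$,*

$$(w,\tilde w)\overset{d}{=}\Big(v_0+\sum_{k=1}^m\varepsilon_kv_k,\ \ v_0-\sum_{k=1}^m\varepsilon_kv_k\Big).$$

*Here $m$ and $v_0,\dots,v_m\in\mathbb R^N$ are random and independent of the signs, $Em\le2n$, and $\sum_i|v_{ki}|\le K_0N/n$ for $k\ge1$.*

The assumption holds for Poisson sampling and for stratified simple random sampling, with expected size $n$ and $\pi_i\ge n/(K_0N)$. In the first case, each unit belonging to exactly one of the two samples gives an exchange. In the second case, match the units found only in the first sample at random with those found only in the second, within strata. Given the common units and the unordered pairs, all orientations of the pairs are equally likely.

It also holds for stratified multistage designs with $n\le N$ independent, with-replacement first-stage draws and independent subsampling, if each draw contributes total weight at most $K_0N/n$. One then exchanges corresponding draws of the two samples.

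For constants $|c_i|\le1$, the assumption gives

$$\operatorname{Var}\Big(\frac1N\sum_Uc_iw_i\Big)=\frac2{N^2}E\sum_{k=1}^m(c^\top v_k)^2\le\frac{4K_0^2}n.\tag{1}$$

**4. Main results.**

4.1. *The mean at a fixed radius.* We first bound how well the signs in a vector sum can be predicted from the sum, when each sign is allowed its own convex sets.

LEMMA 1. *Let $a_1,\dots,a_n\in\mathbb R^p$ and $T=\sum_j\varepsilon_ja_j$. Let each $F_j$ be a finite linear combination of indicators of convex sets, with coefficients whose absolute values sum to at most one. Then*

$$E\Big|\sum_{j=1}^n\varepsilon_jF_j(T)\Big|\le C\sqrt{np\log(ep)}.$$

PROOF. See Appendix B. □

Without convexity the left side can equal $n$ even for $p=1$, as the choice $a_j=2^j$ shows.

THEOREM 1. *Under Assumption 3.1, for every population in $\mathbb R^p$, every norm and every fixed $d$,*

$$E|\Delta_d(\hat\mu)|\le CK_0\sqrt{\frac{p\log(ep)}n}.$$

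*Conversely, for integers $2\le p\le n$ there are a population and a radius such that $E\Delta_d(\hat\mu)\ge\frac17\sqrt{p/n}$ under the $\ell_1$ norm and simple random sampling of size $n$.*

PROOF. The sets $K_i=\{(x,s)\in\mathbb R^{p+1}:\|sy_i-x\|\le ds\}$ are convex. Let $f_i$ indicate that $\sum_jw_j(y_j,1)\in K_i$. If $\hat N>0$, then $f_i=\mathrm I(\|y_i-\hat\mu\|\le d)$, and so

$$|\Delta_d(\hat\mu)|\le\Big|1-\frac{\hat N}N\Big|+\frac1N\Big|\sum_U(w_i-1)f_i\Big|.\tag{2}$$

This also holds if $\hat N=0$. By (1), the first term has expectation at most $2K_0/\sqrt n$.

By Jensen's inequality, replacing $w_i-1$ by $w_i-\tilde w_i$ does not decrease the expectation of the second term. Condition on $m,v_0,\dots,v_m$, and put

$$a_k=\sum_jv_{kj}(y_j,1),\qquad F_k(x)=\frac n{K_0N}\sum_iv_{ki}\,\mathrm I(a_0+x\in K_i).$$

The second term becomes $(2K_0/n)|\sum_{k=1}^m\varepsilon_kF_k(T)|$, with $T=\sum_{k=1}^m\varepsilon_ka_k$. Lemma 1 in dimension $p+1$ and $E\sqrt m\le\sqrt{2n}$ give the upper bound.

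For the lower bound, take $N/p$ copies of each coordinate vector $e_k$, and let $d=2(1-1/p)$. Since $\|e_k-\hat\mu\|_1=2(1-\hat\mu_k)$, we have $\Delta_d(\hat\mu)=\sum_k(\hat\mu_k-1/p)_+$. As $N\to\infty$, the law of $n\hat\mu_k$ tends to a binomial law with variance $\sigma^2\ge n/(2p)\ge1/2$ and fourth central moment at most $5\sigma^4$. By Hölder's inequality its mean absolute deviation is at least $\sigma/\sqrt5$. Hence $\lim_N E\Delta_d(\hat\mu)\ge\sqrt{p/(40n)}$, and a large $N$ suffices. □

We do not know whether the factor $\sqrt{\log(ep)}$ can be removed.

4.2. *The median at a fixed radius.* No analogue of Theorem 1 holds for the generalized median.

THEOREM 2. *Let $p\ge3$ and $0<\epsilon<1$. For every design satisfying Assumption 3.1 with $n\ge n_0(\epsilon,K_0)$, there are a population and a strictly convex norm, smooth away from the origin, with the following property. With probability at least $1-\epsilon$, we have $\hat D_1(\hat q)\ge1-\epsilon$, while at most $\epsilon N$ nonsampled units lie within distance 1 of $\hat q$.*

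PROOF. See Appendix B. □

When the sampling fraction is small, the estimate is thus close to one while its target is close to zero. The construction forces the median onto a parabola, where its position records which units were sampled. The unit sphere is then perturbed so that it separates those units from the rest. Moving the center along a parabola is the device of Naszódi and Taschuk (2010). Minimizers that encode the sample are familiar in stochastic convex optimization (Feldman 2016), where the dimension grows with the sample size. Here the dimension is fixed, and one norm must both steer the median and make the separation.

4.3. *The outlier rule.* The outlier rule uses a sample quantile as its radius, so Theorem 1 does not cover it. We give the set of norms on $\mathbb R^p$ the complete metric $\sup_{x\ne0}|\log(\|x\|/\|x\|_*)|$.

LEMMA 2. *Let $p\ge3$. Fix a design with finitely many possible weight vectors and a nonempty set $A\subset U$. For an open dense set of norms, there is a population such that every possible sample meeting $A$ satisfies*

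$$\|y_i-\hat\mu\|<\|y_j-\hat\mu\|\quad\text{for all }i\in\mathcal S\setminus A,\ j\notin\mathcal S\cup A.\tag{3}$$

PROOF. See Appendix B. □

THEOREM 3. *Let $p\ge3$, and consider designs indexed by $\nu$ that satisfy Assumption 3.1 with a common $K_0$ and $n_\nu\to\infty$. For every norm in a dense $G_\delta$ set, there is a sequence of populations with the following property. For every $\alpha\in(0,1)$, with probability tending to one, the mean-based rule at level $\alpha$ flags all but $o(N_\nu)$ of the nonsampled units.*

PROOF. Choose $A_\nu$ with $\lceil N_\nu n_\nu^{-1/4}\rceil$ elements. By Baire's theorem, the sets of norms given by Lemma 2 intersect in a dense $G_\delta$ set. By (1), $P(0<W_{A_\nu}<\alpha)\to1$. On this event, (3) gives $\hat\Omega(y_j)\ge1-W_{A_\nu}>1-\alpha$ for every $j\notin\mathcal S\cup A_\nu$. □

The dimension in Theorems 2 and 3 cannot be lowered. For $p\le2$, balls have VC dimension at most three (Naszódi and Taschuk 2010). Under simple random sampling, the usual VC bound then gives $E\sup_d|\Delta_d(\hat\gamma)|\le Cn^{-1/2}$ for any estimated center.

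4.4. *A rounded mean.* The failure in Theorem 3 disappears after a very small change to the center. Among the simplices with vertices in the sample, choose one of largest volume in the affine hull of the sample, with vertices $y_{i_0},\dots,y_{i_k}$. Write

$$\hat\mu=y_{i_0}+\sum_{l=1}^k\theta_l(y_{i_l}-y_{i_0}),$$

and define $\check\mu$ by rounding each $\theta_l$ to the nearest multiple of $1/N$. In every norm, $\|\check\mu-\hat\mu\|$ is at most $p/(2N)$ times the diameter of the sample. The next result is an instance of sample compression (Littlestone and Warmuth 1986).

THEOREM 4. *Under Assumption 3.1, for every population and every norm,*

$$E\sup_d|\Delta_d(\check\mu)|\le CK_0\sqrt{p\log(2N)/n}.$$

PROOF. By maximality and Cramer's rule, every sampled point has barycentric coordinates in $[-1,1]$, so $|\theta_l|\le1$. Thus $\check\mu$ takes at most $1+N^{p+1}(2N+1)^p$ values. The balls around each value cut out at most $N+1$ subsets of $U$. Apply (2) and the symmetrization that follows it to the maximum over all these subsets. The result follows from $E\max_{r\le M}|\varepsilon^\top z_r|\le\sqrt{2\log(2M)}\max_r|z_r|$. □

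## APPENDIX A: MODEL-BASED RESULTS

The populations in Theorem 3 change with the sample size. We show here that the same failure cannot occur under simple random sampling from one fixed distribution, however irregular it is.

LEMMA A.1. *Let $P$ be a distribution on $\mathbb R^k$ that gives no mass to any hyperplane and whose support has diameter at most one. Let $P_m$ be the empirical distribution of independent draws $Y_1,\dots,Y_m$, and let $Z_m=m^{-1/2}\sum_i(Y_i-EY_i)$. Then*

$$E\sup_d\big|(P_m-P)\{y:G(y-\sigma Z_m)\le d\}\big|\to0\qquad(m\to\infty),$$

*uniformly over convex functions $G:\mathbb R^k\to\mathbb R$ and $0<\sigma\le m^{-1/2}$.*

THEOREM A.1. *Let $y_1,\dots,y_N$ be independent draws from any fixed distribution $P$ on $\mathbb R^p$, and take a simple random sample of size $n$. With the expectation taken over both model and design,*

$$\sup_{N\ge n}\ \sup_{\|\cdot\|}\ E\sup_d|\Delta_d(\hat\mu)|\to0\qquad(n\to\infty).$$

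In particular, $P$ need not have a mean, and the distances need not have a continuous distribution. Both results are proved in Appendix B.

## APPENDIX B: PROOFS

### Proof of Lemma 1

Put $L=\log(ep)$ and $\kappa=\sqrt{pL/n}$. Let $R(n)$ be the supremum of the left side over all configurations of at most $n$ vectors. Clearly $R(n)\le n$, which suffices for $n\le2pL$. For $n>2pL$, we find a set $J$ of at least $n/2$ indices such that

$$E\Big|\sum_{j\in J}\varepsilon_jF_j(T)\Big|\le C\sqrt{npL}.\tag{4}$$

Conditioning on the signs in $J$ only translates the convex sets, so the remaining indices contribute at most $R(\lfloor n/2\rfloor)$. The lemma then follows by induction.

*Step 1: standardization.* Replace each convex set by a small closed neighborhood of the convex hull of the values of $T$ that it contains, and discard empty sets. Sufficiently small perturbations of the $a_j$ now change no indicator. We may therefore assume that the sets are compact and that any $p$ of the $a_j$ are linearly independent.

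Let $\lambda=n/(4p)$, and for positive definite $A$ define

$$\Phi(A)=\sum_j\log(1+a_j^\top Aa_j)-\lambda\log\det A.$$

By compactness there is $c>0$ such that every unit vector $u$ has $|u^\top a_j|\ge c$ for at least $n-p+1\ge n/2$ indices. If $\sigma_1$ and $\sigma_p$ are the largest and smallest eigenvalues of $A$, then

$$\Phi(A)\ge\frac n2\log(1+c^2\sigma_1)-\frac n4\log\sigma_1+\lambda\log\frac{\sigma_1}{\sigma_p}.$$

Hence $\Phi$ attains its minimum at some $A$. Apply the map $A^{1/2}$ to all vectors and sets. With $b_j=a_j/\sqrt{1+|a_j|^2}$, the first-order condition becomes

$$\sum_jb_jb_j^\top=\lambda I.\tag{5}$$

Taking traces gives $\sum_j|b_j|^2=n/4$. Thus $J=\{j:|a_j|\le1\}$ has at least $n/2$ elements.

*Step 2: a moment bound.* Let

$$\mathcal U=\Big\{u:\sum_j|u^\top b_j|=1\Big\},\qquad B=\sum_j\varepsilon_jb_j,\qquad V=\max_{u\in\mathcal U}u^\top B\ge0.$$

For $u\in\mathcal U$, (5) gives $\lambda|u|^2=\sum_j(u^\top b_j)^2\le|u|$, so $|u|\le1/\lambda$.

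We bound $V$ by a projection argument of the kind used by Cohen and Peng (2015). Put $\xi_j=b_j^\top B/\sqrt\lambda$ and $\tau=\sqrt{2L}$. By (5),

$$u^\top B=\lambda^{-1/2}\sum_j(u^\top b_j)\xi_j\le\lambda^{-1/2}\Big\{\tau+\lambda^{-1}\sum_j(|\xi_j|-\tau)_+\Big\}.$$

Each $\xi_j$ is a Rademacher sum with variance $|b_j|^2\le1$. Hoeffding's inequality gives $E(|\xi_j|-\tau)_+\le2e^{-L}/\tau$. Since $n/\lambda=4p$,

$$EV\le\lambda^{-1/2}(\sqrt{2L}+2.1)\le8\kappa.\tag{6}$$

*Step 3: neighborhoods of a convex boundary.* For a nonempty compact convex set $K$, define

$$g(x)=\max_{u\in\mathcal U}\Big\{u^\top x-\max_{z\in K}u^\top z\Big\}.$$

Then $g$ is convex and $1/\lambda$-Lipschitz, and $K=\{g\le0\}$. Fix a maximizer $u(x)$ for each $x$; it is a subgradient of $g$ at $x$. Put $s_j=u(T)^\top b_j$ and, for a level $t$, put $H_j=s_j\,\mathrm I(g(T)>t)$.

Fix all signs except $\varepsilon_j$, and let superscripts $\pm$ denote values at $\varepsilon_j=\pm1$. The subgradient inequalities give

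$$s_j^-\le\frac{g^+-g^-}{2\sqrt{1+|a_j|^2}}\le s_j^+.$$

It follows that

$$H_j^+-H_j^-\ge(s_j^-)_+\,\mathrm I(g^-\le t<g^+)+(-s_j^+)_+\,\mathrm I(g^+\le t<g^-).$$

Indeed, if both values of $g$ exceed $t$, the left side is $s_j^+-s_j^-\ge0$, and if neither does, it is zero. If only $g^+$ exceeds $t$, it is $s_j^+\ge\max(s_j^-,0)$. The last case is symmetric.

Let $T^{(j)}$ be the sum with its $j$-th sign reversed. Taking expectations and summing over $j$, we obtain

$$E\sum_j(-\varepsilon_js_j)_+\,\mathrm I\big(g(T)\le t<g(T^{(j)})\big)\le E\sum_j\varepsilon_jH_j\le E\{V\,\mathrm I(g(T)>t)\}.\tag{7}$$

Consider the event $\mathcal E=\{t-1/(2n)<g(T)\le t\}$. On $\mathcal E$, every $j$ with $-\varepsilon_js_j\ge1/(4n)$ satisfies $g(T^{(j)})\ge g(T)+2|s_j|>t$. Moreover,

$$\sum_j(-\varepsilon_js_j)_+=\frac{1-u(T)^\top B}2\ge\frac{1-V}2,$$

and the terms smaller than $1/(4n)$ contribute at most $1/4$. The left side of (7) is therefore at least $E\{(1/4-V/2)\,\mathrm I(\mathcal E)\}$. By (6), $P(\mathcal E)\le4EV\le32\kappa$ for every $t$.

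Now let $T^*$ be any random vector with $|T^*-T|\le r$. If exactly one of $T,T^*$ lies in $K$, then $|g(T)|\le r/\lambda$. The interval $[-r/\lambda,r/\lambda]$ is covered by at most $1+16pr$ half-open intervals of length $1/(2n)$. Applying this to each set occurring in $F_j$ gives

$$E|F_j(T^*)-F_j(T)|\le32\kappa(1+16pr).\tag{8}$$

*Step 4: chaining.* Let $Q$ be a function of a sign vector $\varepsilon$, with probability mass function $\pi$ and entropy $\mathcal H(Q)$. For any vector-valued function $z$ and any $\theta>0$,

$$E\Big[\pi(Q)e^{\theta|\varepsilon^\top z(Q)|-\theta^2|z(Q)|^2/2}\Big]\le\sum_q\pi(q)\,Ee^{\theta|\varepsilon^\top z(q)|-\theta^2|z(q)|^2/2}\le2.$$

Jensen's inequality and optimization over $\theta$ give

$$E|\varepsilon^\top z(Q)|\le\big\{2(\mathcal H(Q)+\log2)\,E|z(Q)|^2\big\}^{1/2}.\tag{9}$$

Let $X=\sum_{j\in J}\varepsilon_ja_j$, so that $E|X|^2\le n$. Let $M\ge0$ be the largest integer with $2^M\kappa\le1$. For $0\le l\le M$, put

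$$\delta_l=2^lp^{-3/2},\qquad Q_l=\lfloor X/\delta_l\rfloor,\qquad T_l=T-X+\delta_lQ_l,$$

where the floor is taken coordinatewise. Then $Q_{l+1}$ is a function of $Q_l$, and $|T_l-T|\le2^l/p$. By (8),

$$E|F_j(T_l)-F_j(T)|\le C2^l\kappa\le C2^{l-M}.\tag{10}$$

Comparison with a two-sided geometric law shows that an integer-valued variable $Z$ has entropy at most $C+\log(1+E|Z|)$. Since $\sqrt n=\sqrt{pL}/\kappa\le p2^{M+1}$, each coordinate of $Q_l$ has mean absolute value at most $1+2p^{5/2}2^{M-l}$. Hence $\mathcal H(Q_l)\le Cp(L+M-l)$.

For $j\in J$, write

$$F_j(T)=\{F_j(T)-F_j(T_0)\}+\sum_{l<M}\{F_j(T_l)-F_j(T_{l+1})\}+F_j(T_M).$$

By (10), the first term contributes at most $Cn\kappa=C\sqrt{npL}$ to (4). Given the signs outside $J$, the $l$-th increments form a vector that is a function of $Q_l$. Since $|F_j|\le1$, (10) bounds its expected squared length by $Cn2^{l-M}$. The last term has the same properties with $l=M$. Applying (9) conditionally and then Jensen's inequality, we bound the total contribution of these terms by

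$$C\sum_{l=0}^M\big\{np(L+M-l)2^{l-M}\big\}^{1/2}\le C\sqrt{npL}.$$

This proves (4). □

### Proof of Theorem 2

We first construct a nonsmooth norm on $\mathbb R^3$.

*Step 1: the population.* Put $\eta=\epsilon/5$ and $\delta=\eta/100$. Partition $U$ into $U_0=\{1,\dots,M\}$, $A$ and $B$, where $B$ has $\lfloor\eta N\rfloor$ elements and $A$ has three times as many. Give the units outside $B$ alternating signs $\tau_i=\pm1$. Call $w$ *good* if

$$|W_B-\eta|\le\delta,\qquad|W_A-3\eta|\le\delta,\qquad\Big|\sum_{i\notin B}\bar w_i\tau_i\Big|\le\delta.$$

By (1) and $N\ge n$, this has probability at least $1-\epsilon$ when $n\ge n_0(\epsilon,K_0)$.

Choose distinct numbers $\beta_i\in(0,\delta)$ for $i\in U_0$, and let $\mathcal B=\{\beta_1,\dots,\beta_M,\delta,1,2\}$. For $\beta\in\mathcal B$ and $\tau=\pm1$, define

$$\ell_{\beta,\tau}(x)=\beta x_2+(1-\beta^2/8)\tau x_3.$$

Let $\rho_i=\beta_i$ on $U_0$ and $\rho_i=(1+\delta)/2$ on $A$. The population is

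$$y_i=h_i(0,\rho_i/4,\tau_i)\quad(i\notin B),\qquad y_i=(0,-1,0)\quad(i\in B),$$

where $h_i>0$ is chosen so that $\max_{\beta,\tau}|\ell_{\beta,\tau}(y_i)|=1$. This maximum requires $\tau=\tau_i$, and

$$\ell_{\beta,\tau_i}(y_i)=h_i\{1+\rho_i^2/8-(\beta-\rho_i)^2/8\}.$$

It is therefore attained exactly at $\beta=\beta_i$ for $i\in U_0$, and at $\beta\in\{\delta,1\}$ for $i\in A$. For $i\in B$ the maximum is attained at $\beta=2$, with either sign. We call these pairs $(\beta,\tau)$ *active* for $i$.

*Step 2: encoding the sample.* For good $w$ and $i\in U_0$, let $a_{w,i}=\bar w_i\beta_i/(4W_B)$. These numbers and zero form a finite set. Let $\zeta>0$ be its smallest gap. For small $t>0$, put

$$b_w=\sum_{i\in U_0}a_{w,i}t^i,\qquad \mathcal C_i=\Big\{\sum_{k<i}a_{w,k}t^k:w\text{ good}\Big\}.$$

All order symbols below refer to $t\to0$, with everything else fixed. For small $t$, distinct elements of $\mathcal C_i$ are at least $\zeta t^{i-1}/2$ apart. Take a smooth function $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$, and define

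$$\phi_i(b)=t^i\sum_{c\in\mathcal C_i}\big(c+\zeta t^i/2-b\big)\,\chi\Big(\frac{b-c}{t^{i-1/2}}\Big).$$

The summands have disjoint supports, and $\phi_i,\phi_i',\phi_i''$ are uniformly $O(t^{1/2})$. In a neighborhood of each $b_w$ we have $\phi_i'=-t^i$. Also,

$$\phi_i(b_w)=t^{2i}\{\zeta/2-a_{w,i}+O(t)\},\tag{11}$$

which is negative if $w_i>0$ and positive if $w_i=0$.

*Step 3: the norm.* Put $f_{\beta_i}(b)=b^2+\phi_i(b)$, $f_\delta(b)=f_1(b)=b^2$ and $f_2=0$. These functions are convex for small $t$. Let $h(\beta_i)=h_i$, and for $\beta\in\{\delta,1,2\}$ let $h(\beta)$ be the common value of $h_i$ on $A$. Define

$$\ell_{\beta,\tau,b}(x)=\ell_{\beta,\tau}(x)+\beta\Big\{-f_\beta'(b)x_1+\big(f_\beta(b)-bf_\beta'(b)\big)\frac{\tau x_3}{h(\beta)}\Big\},$$

and let $\|x\|$ be the maximum of $|\ell_{\beta,\tau,b}(x)|$ over $\beta\in\mathcal B$, $\tau=\pm1$ and $|b|\le\sqrt t$. The functionals span the dual space, so this is a norm.

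As $t\to0$, $\ell_{\beta,\tau,b}\to\ell_{\beta,\tau}$ uniformly in $b$. Thus, for small $t$ and $|q|\le\sqrt t$, only active pairs contribute to $\|y_i-q\|$. For an active pair and $i\notin B$,

$$\ell_{\beta,\tau_i,b}(y_i-q)=1-\beta q_2+\beta\{f_\beta(b)+f_\beta'(b)(q_1-b)\}-\tau_iq_3\{1-\beta^2/8+o(1)\}.$$

By convexity, the maximum of the first braces over $b$ is $f_\beta(q_1)$. Writing $r=q_1^2-q_2$, we obtain

$$\|y_i-q\|=\begin{cases}1+\beta_i\{r+\phi_i(q_1)\}-\tau_iq_3+e_i,&i\in U_0,\\ 1+\max(\delta r,r)-\tau_iq_3+e_i,&i\in A,\\ 2+2q_1^2-2r+|q_3|/2,&i\in B,\end{cases}\tag{12}$$

where $|e_i|\le\delta|q_3|$ on $U_0$ and $|e_i|\le|q_3|/7$ on $A$.

*Step 4: the median.* Let $w$ be good. By (12), $\sum_U\bar w_i\|y_i-q\|$ equals a constant plus the three terms

$$\begin{aligned}
\Psi_1&=2W_Bq_1^2+\sum_{U_0}\bar w_i\beta_i\phi_i(q_1),\\
\Psi_2&=W_A\max(\delta r,r)+\Big(\sum_{U_0}\bar w_i\beta_i-2W_B\Big)r,\\
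\Psi_3&=W_B|q_3|/2+\sum_{i\notin B}\bar w_i(e_i-\tau_iq_3).
\end{aligned}$$

Near $q_1=b_w$, the derivative of $\Psi_1$ is $4W_B(q_1-b_w)$. The term $\Psi_2$ vanishes at $r=0$ and is positive elsewhere, because $W_A>2W_B>\delta$. The term $\Psi_3$ vanishes at $q_3=0$, and

$$\Psi_3\ge(W_B/2-W_A/7-2\delta)|q_3|\ge0.04\,\eta|q_3|.$$

So $(b_w,b_w^2,0)$ is a strict local minimum of a convex function, and hence the unique median.

For $i\in U_0$, (12) now gives $\|y_i-\hat q\|=1+\beta_i\phi_i(b_w)$. By (11), this is less than one if $i$ is sampled and greater than one otherwise. The conclusion follows, since $W_{U_0}\ge1-\epsilon$ and $A\cup B$ has at most $\epsilon N$ elements.

*Step 5: higher dimensions and smoothness.* For $p>3$, append zero coordinates to the $y_i$ and add $|x_4|+\dots+|x_p|$ to the norm. Then approximate the norm, uniformly on the Euclidean sphere, by smooth strictly convex norms. For each of the finitely many good $w$, the medians under the approximating norms converge to the unique median found above. The strict inequalities therefore persist for a sufficiently close approximation. □

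### Proof of Lemma 2

For a fixed population, (3) consists of finitely many strict inequalities, so the set of norms is open. To prove density we use rapidly growing points on a convex curve, as in Bukh et al. (2011). The use of one functional to single out each point was suggested by a lower bound of Kane et al. (2017).

*Step 1: separating functionals.* For large $t$, define points and linear functionals on $\mathbb R^2$ by

$$z_k=(t^k,t^{2k}),\qquad u_j(x)=2t^{-j}x_1-t^{-2j}x_2,$$

so that $u_j(z_k)=1-(t^{k-j}-1)^2$. Consider the finite set of vectors $a=w/\sum_{i\in A}w_i$ arising from samples that meet $A$. Order them lexicographically, starting from the last coordinate, and write $\preceq$ for this order. Put

$$\beta_a=\sum_ka_k\ge1,\qquad x_{a,i}=\beta_az_i-\sum_ka_kz_k.$$

We claim that, for large $t$,

$$u_j(x_{a,j})>u_j(x_{\tilde a,i})\quad\text{whenever }\tilde a\preceq a,\ a_j=0,\ \tilde a_i>0.\tag{13}$$

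The difference of the two sides is

$$\beta_a-\beta_{\tilde a}u_j(z_i)+\sum_k(\tilde a_k-a_k)u_j(z_k).$$

Suppose that $a$ and $\tilde a$ differ at some index above $j$. At the largest such index $k$ we have $\tilde a_k<a_k$. The sum then tends to $+\infty$ with $t$, while $u_j(z_i)\le1$.

Otherwise $\tilde a_j\le a_j=0$, so $i\ne j$ and $u_j(z_i)\le2/t$. The sum involves only indices $k<j$ and is $O(1/t)$. The difference is then at least $1-O(1/t)$. This proves (13), and we fix such a $t$.

*Step 2: a convex function.* Define

$$c_{a,j}=\max\{u_j(x_{\tilde a,i}):\tilde a\preceq a,\ \tilde a_i>0\},\qquad G_a(x)=\sum_{j:a_j=0}(u_j(x)-c_{a,j})_+.$$

The function $G_a$ vanishes at $x_{\tilde a,i}$ whenever $\tilde a\preceq a$ and $\tilde a_i>0$. By (13), it is positive at $x_{a,j}$ whenever $a_j=0$.

Let $G=\sum_a\Lambda_aG_a$, with positive coefficients chosen in increasing order of $a$. For $a_i>0$, the value $G(x_{a,i})$ depends only on the coefficients preceding $\Lambda_a$. Taking $\Lambda_a$ large enough therefore gives

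$$G(x_{a,i})<G(x_{a,j})\quad\text{whenever }a_i>0,\ a_j=0.\tag{14}$$

The function $G$ is nonnegative and is a maximum of finitely many affine functions $g_r^\top x+c_r$.

*Step 3: insertion into a given norm.* Polyhedral norms are dense, so fix one, $\|\cdot\|_0$. Choose linear coordinates $(x,h)\in\mathbb R^{p-1}\times\mathbb R$ in which a facet of its unit ball lies in the hyperplane $h=-1$ and has $(0,-1)$ in its relative interior. Then $\|(x,h)\|_0\ge|h|$. Regard $\mathbb R^2$ as a coordinate plane of $\mathbb R^{p-1}$, and rescale the $x$ coordinates so that all the points $(x_{a,i},-1)$ lie in this facet. Define

$$\|(x,h)\|_\eta=\max\Big\{\|(x,h)\|_0,\ \max_r\big|\eta g_r^\top x-(1+\eta c_r)h\big|\Big\}.$$

These norms converge to $\|\cdot\|_0$ as $\eta\downarrow0$. For small $\eta$, we have $\|(x_{a,i},-1)\|_\eta=1+\eta G(x_{a,i})$.

Take the population $y_i=(z_i,\mathrm I(i\in A))$. For $i\notin A$, we have $y_i-\hat\mu=\beta_a^{-1}(x_{a,i},-1)$. Thus (14) gives (3). □

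### Proof of Lemma A.1

Fix $\epsilon>0$. Choose $\rho\in(0,1/2]$ so that, with probability at least $1-\epsilon$, the simplex spanned by $k+1$ independent draws contains a ball of radius $\rho$. Choose $R$ so that $Z_m\in[-R,R)^k$ with probability at least $1-\epsilon$ for every $m$.

Let $q\ge32\sqrt k/\rho^2$ be an odd integer. Split this cube into $q^k$ equal children, and repeat for $L$ generations, with $L$ chosen below. Let $\eta$ be the diameter of the final cells, and put $e=\sigma\eta$. Write $G^+(x)$ and $G^-(x)$ for the maximum and minimum of $G$ on the ball of radius $e$ around $x$. We take $m$ large enough that $\sigma R\le1$.

Call a tuple $(y_0,\dots,y_k)$ *tied at $z$* if some $d$ satisfies

$$G^-(y_i-\sigma z)\le d<G^+(y_i-\sigma z),\qquad i=0,\dots,k.$$

*Step 1: ties are rare.* Fix a tuple whose simplex has diameter at most one and contains a ball of radius $\rho$, with center $c$. We show that every cube that is split has a child containing no point at which the tuple is tied.

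Let the cube have side $4s$. If its central child contains no such point, we are done. Otherwise, let the tuple be tied at a point $z$ of that child, with level $d$. Put $\tau=\sigma s\le1$. The choice of $q$ gives $e\le\tau\rho^2/8$.

The simplex lies within distance $e$ of the closed convex set $K=\{x:G(x-\sigma z)\le d\}$. Since some point within distance $e$ of $y_0$ lies outside $K$, there is a unit vector $u$ with $u^\top x<u^\top y_0+e$ on $K$. The simplex has width at least $2\rho$, so some vertex satisfies $u^\top(y_0-y_i)\ge2\rho-2e\ge\rho$. Put

$$v=y_0-y_i+(\rho/2)(c-y_0).$$

Then $|v|\le1$ and $u^\top v\ge\rho/2$. The ball of radius $\tau\rho^2/2$ around $y_i+\tau v$ lies in the simplex. By the cancellation law for closed convex sets, reducing its radius by $e$ gives a ball inside $K$. Consequently,

$$y_i+x\in K\quad\text{and}\quad y_0+x\notin K\qquad\text{whenever }|x-\tau v|\le\tau\rho^2/2-e.$$

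Every $z^*$ within distance $s\rho^2/4$ of $z-sv$ therefore satisfies

$$G^+(y_i-\sigma z^*)\le d<G^-(y_0-\sigma z^*),$$

and the tuple is not tied at $z^*$. The point $z-sv$ lies in the cube, and the child containing it has diameter $4s\sqrt k/q\le s\rho^2/4$. This is the required child.

It follows that the tuple is tied somewhere in at most a fraction $(1-q^{-k})^L$ of the final cells.

*Step 2: bracketing.* The vector $Z_m$ converges in law to a nondegenerate normal vector, whose density is bounded by some $\varphi$. Choose $L$ so that $2\varphi(2R)^k(1-q^{-k})^L\le\epsilon$. For large $m$, the probability of each final cell is at most $2\varphi$ times its volume.

Let $\tilde Z$ be the center of the final cell containing $Z_m$, and define

$$\beta(z)=\sup_dP\{y:G^-(y-\sigma z)\le d<G^+(y-\sigma z)\}.$$

The probability that an independent tuple is tied at $z$ is at least $\beta(z)^{k+1}$. By Step 1 and Fubini's theorem,

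$$E\{\beta(\tilde Z)^{k+1};\,Z_m\in[-R,R)^k\}\le2\epsilon.$$

When $Z_m$ lies in the cube, the set $\{G(y-\sigma Z_m)\le d\}$ contains $\{G^+(y-\sigma\tilde Z)\le d\}$ and is contained in $\{G^-(y-\sigma\tilde Z)\le d\}$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $E\sup_d|(P_m-P)\{f\le d\}|\le Cm^{-1/2}$ for any fixed measurable $f$. Apply it to $G^\pm(\cdot-\sigma z)$ at each of the $q^{kL}$ cell centers $z$. The expectation in the lemma is then at most

$$\epsilon+(2\epsilon)^{1/(k+1)}+Cq^{kL}m^{-1/2}.$$

None of the choices depended on $G$ or $\sigma$. Let $m\to\infty$ and then $\epsilon\to0$. □

### Proof of Theorem A.1

Let $P_n$ be the empirical distribution of the sample. The nonsampled values are independent of $\hat\mu$. By the Dvoretzky–Kiefer–Wolfowitz inequality, they contribute at most $C\sqrt{N-n}/N\le Cn^{-1/2}$. It therefore suffices to treat

$$E\sup_d\big|(P_n-P)\{y:\|y-\hat\mu\|\le d\}\big|.\tag{15}$$

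Write $P$ as a countable mixture $\sum_l\theta_lP^{(l)}$, where each $P^{(l)}$ is supported on a set of diameter at most one in an affine subspace and gives no mass to any smaller affine subspace. To obtain such a mixture, first remove the atoms. The remainder charges at most countably many lines, since distinct lines meet in null sets. Remove these lines, continue with planes and so on, and finally cut each piece into small cubes.

Generate the sample by first drawing the component labels, and let $m_l$ be the number with label $l$. Condition on all the labels and on the observations with labels other than $l$. Then $\hat\mu$ equals a constant plus $\sigma Z_{m_l}$, where $\sigma=\sqrt{m_l}/n\le m_l^{-1/2}$ and $Z_{m_l}$ is formed from the $l$-th component.

The restriction of a norm to an affine subspace is convex. By Lemma A.1, the expected uniform error within this component is at most some $\omega_l(m_l)\le1$, where $\omega_l(m)\to0$ and $\omega_l$ does not depend on the norm. For an atom this error is zero, and we set $\omega_l(0)=1$. Hence (15) is at most

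$$\sum_lE|m_l/n-\theta_l|+\sum_l\theta_lE\omega_l(m_l).$$

Each summand tends to zero and is bounded by $2\theta_l$, so both sums tend to zero by dominated convergence. □
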